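# Round Complexity and Computational Hardness of Equilibrium Learning in Large Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n$-player game is *$\lambda$-large* if no player can change another player's payoff by more than $\lambda$. At the mean-field scale $\lambda=1/n$, a crude approximate Nash equilibrium of a two-action game can be learned in $O(\log n)$ rounds. It has been open whether every fixed accuracy can be reached in polynomially many rounds. We prove that it cannot. With $k$ actions and a small constant accuracy, every uncoupled learning rule needs $k^{\Omega(n)}$ rounds, even if the players know their own payoff functions and have unlimited computing power. The same bound holds for payoff queries and for communication. For two actions, we locate the onset of hardness at every accuracy $\varepsilon<1/2$, up to a universal constant factor. Logarithmically many rounds suffice when $\lambda n$ is small compared with $\varepsilon/(1-2\varepsilon)$, and exponentially many are necessary when it is large. When payoffs are given by circuits, the problem in the latter regime is PPAD-hard.

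## 1. Introduction

Many learning systems consist of numerous agents, each of which matters little to any other. Traders in a market, drivers on a road network and bidders on an advertising platform are familiar examples. *Large games*, also called *Lipschitz games*, express this by bounding the effect of one player's action on another player's payoff by a number $\lambda$ [AS13]. The natural scale is $\lambda=1/n$, where only a constant fraction of the population can have a constant effect. We ask whether such weak interaction allows the players to learn an approximate Nash equilibrium quickly.

In unrestricted games they cannot. Reaching a constant accuracy with two actions takes $2^{\Omega(n)}$ payoff queries [R16] and $2^{\Omega(n)}$ bits of communication [BR17]. The second bound applies to all *uncoupled dynamics*, in which each player knows only its own payoffs [HMC03, HM10].

Large games look much more tractable. They have pure $\varepsilon$-equilibria whenever $\varepsilon\ge\lambda\sqrt{8n\log(2kn)}$ [AS13]. For two actions and $\lambda=1/n$, Goldberg, Marmolejo-Cossío and Wu [GMW19] gave uncoupled dynamics that reach any fixed accuracy above $1/8$ in $O(\log n)$ rounds. They improved slightly on $1/8$ with communication, and left open how small the accuracy can be made in polynomial time.

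Goldberg and Katzman [GK21], following a question of Babichenko, studied lower bounds. They proved that pure $\varepsilon$-equilibria require $\lambda^2\,2^{\Omega(\lambda n/\varepsilon)}$ queries for small $\varepsilon$. This bound is vacuous for $\lambda=1/n$ and fixed $\varepsilon$. Throughout the range where [AS13] guarantees a pure equilibrium, $\lambda n/\varepsilon$ is $O(\sqrt{n/\log n})$.

### 1.1 Main Results

We prove a $k^{\Omega(n)}$ lower bound for accuracy $c\min\{1,\lambda n\}$, where $c>0$ is universal. It holds for queries, communication and uncoupled dynamics. It allows mixed strategies and requires only the average regret to be small. Both the exponent and the accuracy are optimal up to constant factors.

For two actions, we prove an exponential lower bound at every $\varepsilon<1/2$ once $\lambda n\ge C\varepsilon/(1-2\varepsilon)$. A simple learning rule shows that this condition is tight up to the value of $C$. We also obtain PPAD-hardness, and we show that the contraction condition used in entropy-regularized learning is necessary up to a constant factor.

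### 1.2 Other Related Work

Efficient algorithms are known for large games whose payoffs depend on a fixed number of aggregate statistics [KM02, CKRW15]. PPAD-hardness is known for Lipschitz polymatrix games in a regime where $\lambda n/\varepsilon$ grows with $n$ [GK22].

Our construction uses several earlier ideas. Forward motion along a path, surrounded by backward motion, comes from Hirsch, Papadimitriou and Vavasis [HPV89]. It is related to Lipschitz maps without approximate fixed points [LS85]. Rubinstein [R16] combined such paths with error-correcting codes, and Chen and Deng [CD09] embedded End-of-Line in the plane. Randomized reductions from set disjointness to search problems go back to Raz and Wigderson [RW92]. Göös and Rubinstein [GR18] used edge deletions to create competing End-of-Line solutions. Replacing a player by a voting group appears in [CCT17]. The new point is to make *every individual payoff* Lipschitz in the *fraction* of players who change action, with a dimension-free constant.

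### 1.3 Organization

Section 2 gives an informal account of the results. Sections 3 and 4 define the games and the learners, and Section 5 states the theorems. Sections 6–8 prove them. Section 9 gives the complementary upper bound, Section 10 treats regularized learning, and Section 11 concludes.

## 2. Main Contributions: A Conceptual Overview

**Theorem 1** (Many actions, informal). *Learning a constant-accuracy equilibrium of a $1/n$-large game takes $k^{\Omega(n)}$ rounds.*

**Theorem 2** (Two actions, informal). *For each $\varepsilon<1/2$, the number of rounds changes from logarithmic to exponential when $\lambda n$ is of order $\varepsilon/(1-2\varepsilon)$.*

The usual way to make a game large is to replace each player by a population. At $\lambda=1/n$, only $O(1/\varepsilon)$ disjoint populations can each have influence $\varepsilon$. This method therefore simulates a game of constant size.

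We also use a constant number of populations, but we make one population store a position on an exponentially long line. It does so by playing a codeword for that position. We call this population a *register*. Its payoffs ensure that it can be at rest only if a control input is nearly zero or pushes it against an end of the line.

Two registers describe a point in an exponentially large square. The remaining players vote on the direction of a vector field at that point, so equilibria reveal zeros of the field. We divide the description of the field among five teams in such a way that locating its zero solves set disjointness.

## 3. Large Games

A game has players $[n]=\{1,\dots,n\}$, with $k\ge2$ actions each and payoffs $u_i:[k]^n\to[0,1]$. It is *$\lambda$-large* if $|u_i(a)-u_i(a')|\le\lambda$ whenever $a$ and $a'$ differ only in the action of one player other than $i$.

A *profile* $x$ is a product distribution on $[k]^n$. The regret of player $i$ is
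$$\mathrm{reg}_i(x)=\max_{a_i'}\ \mathbb E_{a\sim x}\big[u_i(a_i',a_{-i})-u_i(a)\big].$$
The profile is an *$\varepsilon$-equilibrium* if all regrets are at most $\varepsilon$. It is an *$(\varepsilon,\nu)$-equilibrium* if all but $\nu n$ of them are.

When $k=2$, we name the actions $\pm1$ and identify $x$ with its vector of means. Then
$$G_i(x)=\mathbb E\big[u_i(+1,a_{-i})-u_i(-1,a_{-i})\big],\qquad \mathrm{reg}_i(x)=\tfrac12\big(|G_i(x)|-x_iG_i(x)\big).\tag{1}$$
In particular, uniform play is always a $1/2$-equilibrium.

We write $[t]_a^b=\min\{b,\max\{a,t\}\}$ and $(t)_+=\max\{t,0\}$. Logarithms are natural unless a base is shown.

## 4. Equilibrium Learning

A *learner of cost $T$* is any one of the following. Each may use private and public randomness and unlimited computation.

- **Query algorithm.** It adaptively chooses at most $T$ pure profiles $a$, observes $(u_1(a),\dots,u_n(a))$ for each, and outputs a profile.
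- **Protocol.** Player $i$ knows the whole function $u_i$. The players write at most $T$ bits on a common blackboard. The output profile is determined by the blackboard and the public randomness.
- **Uncoupled dynamics.** In round $t\le T$, player $i$ chooses a mixed action $x_i^t$ using $u_i$ and the past actions of all players. Then $a^t\sim x^t$ is drawn and shown to everyone.

A query algorithm or protocol *finds* a profile of a given kind if it outputs one. Dynamics find one if at least one of $x^1,\dots,x^T$ is of that kind.

## 5. Main Results

There are universal constants $c,C,n_0>0$ for which the following three theorems hold.

**Theorem 3.** *Let $n\ge n_0$, $k\ge2$ and $\lambda>0$. For every learner of cost at most $k^{cn}$, there is a $\lambda$-large game on which it finds a profile satisfying*
$$\frac1n\sum_{i}\mathrm{reg}_i(x)\le c\min\{1,\lambda n\}$$
*with probability at most $k^{-cn}$.*

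**Remark.** The whole game can be read with $k^n$ queries. Also, if each player best responds to one fixed pure profile, which takes at most $nk$ queries, then all regrets are at most $2\lambda n$. Thus neither the exponent nor the accuracy can be improved by more than a constant factor.

**Theorem 4.** *Let $k=2$, $n\ge2$, $0<\varepsilon<1/2$ and $\beta=1-2\varepsilon$. Suppose that*
$$\lambda n\ge C\varepsilon/\beta\qquad\text{and}\qquad\beta^2n\ge C\log n .$$
*For every learner of cost at most $e^{c\beta^2n}$, there is a $\lambda$-large game on which it finds an $(\varepsilon,c\beta)$-equilibrium with probability at most $e^{-c\beta^2n}$.*

**Theorem 5.** *Fix $0<\varepsilon<1/2$ and put $\beta=1-2\varepsilon$. It is PPAD-hard to find a pure $\varepsilon$-equilibrium of a two-action game whose payoffs are given by Boolean circuits and which is promised to be $3C\varepsilon/(\beta n)$-large.*

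## 6. Proof of Theorem 3

Sections 6.1–6.5 develop a construction used in all three proofs. Throughout, $D=10^5$ and $\kappa=1/D$.

### 6.1 A Planar Vector Field

Let $V=\{0,\dots,N\}$ and $L=2N+1$. A *link set* is a set $E\subseteq V\times(V\setminus\{0\})$ in which every node has in-degree and out-degree at most one. Loops are allowed.

The square $\Omega=[-L/2,L/2]^2$ is tiled by the cells $Q_o=o+[-\frac12,\frac12]^2$, where $o\in\{-N,\dots,N\}^2$. The *route* of a link $(u,v)$ is the lattice path that goes horizontally from $(u,u)$ to $(v,u)$ and then vertically to $(v,v)$.

Horizontal steps in row $u$ belong to the link leaving $u$, and vertical steps in column $v$ belong to the link entering $v$. Hence each lattice edge is used by at most one route, and **each cell is visited by at most two routes**.

For adjacent lattice points, let the *flow* $f(o,o')$ be $1$ if a route steps from $o$ to $o'$, $-1$ if a route steps from $o'$ to $o$, and $0$ otherwise. A *defect* of $E$ is a cell $Q_{(v,v)}$ for which
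$$\mathbb 1\{v=0\}+\mathrm{indeg}(v)-\mathrm{outdeg}(v)\ne0 .$$

**Lemma 1.** *To every link set $E$ one can assign a map $U_E:\Omega\to\mathbb R^2$ such that:*

1. *$|U_E|\le1$ and $U_E$ is $125$-Lipschitz in the Euclidean norm;*
2. *$|U_E|=1$ on every cell that is not a defect;*
3. *$U_E(p)=-p/|p|$ on $\partial\Omega$;*
4. *the restriction of $U_E$ to $Q_o$ depends only on $o$ and the four flows at $o$.*

**Proof.** Appendix A. ∎

### 6.2 The Register

For $s\in[0,L]$, define $e(s)\in\mathbb R^{\{0,\dots,L\}}$ by $e(s)_v=(1-|s-v|)_+$. This is a probability vector with mean $s$, and
$$\min\{1,|s-s'|\}\le\|e(s)-e(s')\|_1\le2|s-s'| .\tag{2}$$
The upper bound holds because $e$ is piecewise linear with speed $2$. The lower bound is clear if the supports are disjoint. Otherwise both supports lie in some $\{v-1,v,v+1\}$, and the bound follows from $s-s'=\sum_u(u-v)(e(s)_u-e(s')_u)$.

Let $\mathcal C=\{re(s):r\ge0,\ s\in[0,L]\}$. It consists of the nonnegative vectors supported on at most two consecutive indices. A nonzero $z\in\mathcal C$ determines its *radius* $r$ and its *position* $s$. We give $z=0$ the position $0$.

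For any representations $z=re(s)$ and $z'=r'e(s')$, we have
$$|r-r'|\le\|z-z'\|_1,\qquad r\min\{1,|s-s'|\}\le2\|z-z'\|_1 .\tag{3}$$
The second inequality follows from (2) and $\|re(s)-re(s')\|_1\le\|z-z'\|_1+|r-r'|$.

For $z=re(s)$ and a control $q\in[-1,1]$, define $\Gamma(z,q)=R\,e(S)$, where
$$R=1-\big(1-8|r-\tfrac14|\big)_+\,[s-1]_0^1,\qquad
S=\begin{cases}0,&r<\frac14,\\[2pt] \big[\,s-2+(2+q)[4r-2]_0^1\,\big]_0^L,&r\ge\frac14 .\end{cases}\tag{4}$$

**Interpretation.** A state of small radius is sent to the start of the line, and a state of intermediate radius is sent backwards. A state of radius near one moves by $q$. The next lemma says that only the last kind can be nearly fixed.

**Lemma 2.** *If $\|z-\Gamma(z,q)\|_1\le\eta<1/16$, then $r\ge1-\eta$ and $\big|s-[s+q]_0^L\big|\le3\eta$.*

**Proof.** Suppose that $R<1$. Then $1/8<r<3/8$ and $s>1$. Hence $S\le\max\{0,s-2\}$, so $s-S>1$. Now (3) gives $r\le2\eta<1/8$, a contradiction.

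Thus $R=1$, and (3) gives $r\ge1-\eta>3/4$. Consequently $S=[s+q]_0^L$. Finally, $\min\{1,|s-S|\}\le2\eta/r\le3\eta<1$. ∎

To read a state from an arbitrary $y\in\mathbb R^{\{0,\dots,L\}}$, put
$$P(y)_v=\Big(y_v-\max\big(\{\kappa\}\cup\{y_u:|u-v|\ge2\}\big)\Big)_+ .$$
Two coordinates at distance at least two cannot both be positive, so $P(y)\in\mathcal C$. Moreover,
$$\|P(y)-P(y')\|_1\le8\|y-y'\|_\infty,\qquad\|P(z)-z\|_1\le2\kappa\quad(z\in\mathcal C).\tag{5}$$
For the first bound, each coordinate of $P$ is $2$-Lipschitz, and the two supports together have at most four elements. For the second, $P(z)_v=(z_v-\kappa)_+$ on $\mathcal C$.

### 6.3 Signals and Scores

Fix codewords $w_0,\dots,w_L\in\{\pm1\}^d$ with
$$|\langle w_u,w_v\rangle|\le\kappa d\qquad(u\ne v).\tag{6}$$
A uniformly random pair violates (6) with probability at most $2e^{-\kappa^2d/2}$. By a union bound, such codewords exist for
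$$N=\big\lfloor\tfrac12e^{\kappa^2d/4}\big\rfloor-1 .\tag{7}$$

Let $\ell=dD$ and $m=12\ell$. A *signal vector* $b\in[-1,1]^m$ has twelve blocks of length $\ell$. For each axis $\alpha\in\{1,2\}$, there is one *register block* $(b^\alpha_{\mu,l})_{\mu\in[d],\,l\in[D]}$. There are also five *voting blocks* for that axis, one for each team $h\in[5]$. Define
$$y^\alpha_v=\frac1\ell\sum_{\mu,l}w_v(\mu)\,b^\alpha_{\mu,l},\qquad z^\alpha=P(y^\alpha)=r_\alpha e(s_\alpha),\qquad p=\Big(s_1-\frac L2,\ s_2-\frac L2\Big).$$
Let $q_\alpha$ be the average of the $5\ell$ voting signals of axis $\alpha$. Let $\mathrm{cell}(b)$ be a cell containing $p$, with ties broken by a fixed rule. None of these quantities involves a link set.

Now give team $h$ a link set $E_h$. Each signal $j\in[m]$ receives a *score* $\Delta_j(b)$.

- The register signal $(\alpha,\mu,l)$ has score
$$\sum_v\Gamma(z^\alpha,q_\alpha)_v\,w_v(\mu)-\theta_l,\qquad\text{where }\theta_l=-1+\frac{2l-1}{D}.$$
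- Every signal in the voting block $(\alpha,h)$ has score
$$\chi(r_1)\,\chi(r_2)\,U_{E_h}(p)_\alpha,\qquad\text{where }\chi(r)=[8r-1]_0^1 .$$

**Lemma 3.** *There is a universal $K\ge1$ such that $|\Delta_j(b)-\Delta_j(b')|\le K\|b-b'\|_1/m$ for all $j,b,b'$.*

**Proof.** Appendix B. ∎

Call $j$ a *violation* at $b$ if $|\Delta_j(b)|\ge\kappa$ and $b_j\ne\mathrm{sgn}\,\Delta_j(b)$. Call $b$ *stable* if it has at most $\kappa m$ violations.

**Lemma 4.** *Let $E$ be a link set and let $E_1,\dots,E_5\subseteq E$. Suppose that each link of $E$ is missing from at most one $E_h$. If $b$ is stable, then $\mathrm{cell}(b)$ is a defect of $E$.*

**Proof.** *Step 1: both registers are nearly fixed.* Fix $\alpha$. Write $\Gamma=\Gamma(z^\alpha,q_\alpha)$ and $H_\mu=\sum_v\Gamma_vw_v(\mu)\in[-1,1]$. Let $b^*_{\mu,l}$ be $1$ if $\theta_l<H_\mu$ and $-1$ otherwise.

The thresholds are the midpoints of $D$ equal subintervals of $[-1,1]$. Therefore the average of $b^*_{\mu,l}$ over $l$ is within $\kappa$ of $H_\mu$. Also, for each $\mu$, at most one $l$ has $|H_\mu-\theta_l|<\kappa$. By stability, $b^\alpha$ and $b^*$ differ in at most $d+\kappa m=13\kappa\ell$ entries, each by at most $2$. Hence, for every $v$,
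$$\Big|y^\alpha_v-\frac1d\sum_\mu w_v(\mu)H_\mu\Big|\le27\kappa .$$
By (6) and $\|\Gamma\|_1\le1$, the average in this display is within $\kappa$ of $\Gamma_v$. So $\|y^\alpha-\Gamma\|_\infty\le28\kappa$, and (5) gives
$$\|z^\alpha-\Gamma\|_1\le226\kappa<\eta:=1/400 .$$
Lemma 2 now shows that, for both axes,
$$\chi(r_\alpha)=1,\qquad\big|s_\alpha-[s_\alpha+q_\alpha]_0^L\big|\le3\eta.\tag{8}$$

*Step 2: the cell is a defect.* Suppose it is not. Then $|U_E(p)|=1$, so some axis has $|U_E(p)_\alpha|\ge1/\sqrt2$. Let $\sigma$ be the sign of this coordinate.

At most two routes of $E$ visit the cell, and each is missing from at most one team. By Lemma 1(4), at least three teams have $U_{E_h}(p)=U_E(p)$. All but $12\kappa\ell$ of their $3\ell$ voting signals for axis $\alpha$ equal $\sigma$. Thus
$$\sigma q_\alpha\ge\frac{3-24\kappa-2}{5}>\frac16>3\eta .$$
By (8), $s_\alpha$ must lie within $3\eta$ of the endpoint of $[0,L]$ in direction $\sigma$. So $p$ is within $3\eta$ of a point $p'\in\partial\Omega$ with $p'_\alpha=\sigma L/2$. Lemma 1(3) gives $\sigma U_E(p')_\alpha\le-1/\sqrt2$. Therefore
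$$\sqrt2\le|U_E(p)-U_E(p')|\le375\eta<1,$$
a contradiction. ∎

### 6.4 Hiding the Defect

We use the following lower bound of Bar-Yossef, Jayram, Kumar and Sivakumar [BJKS04]. Newman's theorem [N91] gives the public-coin form.

**Fact 1.** *Five parties hold sets $X_1,\dots,X_5\subseteq[M]$. The sets are promised either to be pairwise disjoint, or to share one common element and be otherwise pairwise disjoint. Every public-coin blackboard protocol that distinguishes these cases with error at most $1/3$ uses $\Omega(M)$ bits.*

For a permutation $\pi$ of $V$ and a set $A\subseteq[N]$, define the link set
$$E(\pi,A)=\{(\pi(v),v):v\in[N]\setminus A\}.$$
In $E(\pi,\emptyset)$, only node $0$ lacks an incoming link, and only node $\pi(0)$ lacks an outgoing one. Its unique defect is therefore $Q_{(\pi(0),\pi(0))}$.

**Lemma 5.** *Consider a five-party protocol that takes one link set per party and always uses at most $B\ge1$ bits. Suppose that, for every $\pi$ and all pairwise disjoint $A_1,\dots,A_5$, it outputs $\pi(0)$ with probability at least $\xi>0$ on the inputs $E_h=E(\pi,A_h)$. Then $\xi=O(\sqrt{B/N})$.*

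**Proof.** Let $J=\lceil2/\xi\rceil\le3/\xi$. If $J>N$, then $\xi<3/N$ and we are done. Otherwise choose $M=\lfloor N/J\rfloor\ge N\xi/6$ disjoint batches of $J$ nodes in $[N]$.

Given an instance of Fact 1, party $h$ lets $A_h$ be the union of the batches indexed by $X_h$. The parties draw a uniform public permutation $\pi$. They run the protocol on the sets $E(\pi,A_h)$, with coins independent of $\pi$, and check whether its output equals $\pi(0)$.

If the $X_h$ are pairwise disjoint, the check succeeds with probability at least $\xi$.

Otherwise some batch $W$ is contained in every $A_h$. The five inputs are then determined by the restriction of $\pi$ to $[N]\setminus W$. Given this restriction, $\pi(0)$ is uniform over $J+1$ values. So the check succeeds with probability at most $1/(J+1)\le\xi/2$.

By the Chernoff bound, $O(1/\xi)$ independent repetitions distinguish the two cases. Fact 1 gives $B/\xi=\Omega(N\xi)$. ∎

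### 6.5 From Learners to Protocols

Consider a family of games, one for each tuple $(E_1,\dots,E_5)$, with some profiles of each game designated as *targets*. The family *realizes the scores* if there is a map $a\mapsto b(a)\in[-1,1]^m$, independent of the link sets, with two properties.

- **(R1)** Each $u_i(a)$ is a fixed function of $a$ and of the scores $\Delta_j(b(a))$ in one block assigned to player $i$.
- **(R2)** For every target $x$, the vector $b(a)$ is stable with probability at least $1/2$ when $a\sim x$.

**Lemma 6.** *Suppose that a family realizes the scores. For every learner of cost $T\ge1$, there is a game in the family on which it finds a target with probability*
$$O\Big(\sqrt{T^3\,n\log k\,/\,N}\Big).$$

**Proof.** Let $\xi$ be the smallest success probability over this finite family. We simulate the learner with five parties, where party $h$ holds $E_h$. By (R1), party $h$ knows the payoff functions of the players assigned to its two voting blocks. The payoff functions of the players assigned to register blocks are public, and party 1 simulates those players too.

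- A protocol is simulated with $T$ bits.
- For a query $a$, all parties know $b(a)$ and $\mathrm{cell}(b(a))$. Each announces its four flows at that cell, using eight bits. By Lemma 1(4), this determines every score and hence every payoff. The total is $40T$ bits.
- Dynamics are simulated by announcing the actions, using $Tn\lceil\log_2k\rceil$ bits.

In the first two cases, the parties publicly sample $a$ from the output profile. In the third, they take $a=a^t$ for a uniformly random round $t$. By (R2), $b(a)$ is stable with probability at least $\xi/(2T)$. The parties output the first coordinate of the centre of $\mathrm{cell}(b(a))$.

Suppose that $E_h=E(\pi,A_h)$ with the $A_h$ pairwise disjoint. Lemma 4 applies with $E=E(\pi,\emptyset)$, so the output is $\pi(0)$ whenever $b(a)$ is stable. Lemma 5 gives $\xi/(2T)=O(\sqrt{Tn\log k/N})$. ∎

### 6.6 Completing the Proof

Let $t=\lfloor\log_2k\rfloor$. Identify $2^t$ of the actions with $\{\pm1\}^t$, and make any remaining actions copies of one of these. Take $d=t\lfloor n/(12D)\rfloor$ and $N$ as in (7). For $n\ge n_0$,
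$$nt/2\le m\le nt,\qquad N\ge k^{c_0n},$$
where $c_0>0$ is universal.

Since $t$ divides $\ell$, we can split every block into sets $I_i$ of $t$ signals and give each set to a different player $i$. The vector $b(a)$ lists the action bits of these players. All other players have payoff $0$. Put
$$\psi(\delta)=[4\delta/\kappa]_{-1}^1,\qquad\gamma=\min\Big\{1,\frac{\kappa\lambda n}{8K}\Big\},$$
$$u_i(a)=\frac12+\frac{\gamma}{2t}\sum_{j\in I_i}b_j(a)\,\psi\big(\Delta_j(b(a))\big).$$

By Lemma 3, a change by one player moves every score by at most $\zeta=4K/n$. It therefore moves another player's payoff by at most $2\gamma\zeta/\kappa\le\lambda$. So the game is $\lambda$-large, and (R1) holds.

Let the targets be the profiles of average regret at most $\gamma\kappa/8$. To verify (R2), fix a target $x$, draw $a\sim x$, and write $\bar\Delta_j=\mathbb E\,\Delta_j(b(a))$. McDiarmid's inequality gives
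$$\Pr\big[|\Delta_j(b(a))-\bar\Delta_j|\ge\kappa/8\big]\le\omega:=2e^{-\kappa^2n/(512K^2)} .\tag{9}$$
Choose $n_0$ so large that $\zeta\le\kappa/8$ and $3\omega+2\zeta/\kappa\le\kappa/4$.

Call $j$ *decided* if $|\bar\Delta_j|\ge\kappa/2$, and in that case put $\sigma_j=\mathrm{sgn}\,\bar\Delta_j$. Let player $i$ deviate by sampling its action from $x_i$ and then resetting each of its decided bits to $\sigma_j$. Consider the effect on the term $b_j\psi(\Delta_j)$ for $j\in I_i$.

- If $j$ is undecided, the term falls by at most $4\zeta/\kappa$.
- If $j$ is decided, then outside the event in (9) we have $\psi(\Delta_j)=\sigma_j$ both before and after the deviation. The expected gain in this term is thus at least $2\Pr[b_j\ne\sigma_j]-4\omega$.

Summing over the players gives
$$\frac{\gamma\kappa n}{8}\ge\sum_i\mathrm{reg}_i(x)\ge\frac{\gamma}{2t}\Big(2\sum_{j\text{ decided}}\Pr[b_j\ne\sigma_j]-m\big(4\omega+4\zeta/\kappa\big)\Big).$$
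Since $nt\le2m$, the sum over decided $j$ is at most $m(\kappa/4+2\omega+2\zeta/\kappa)$.

If $j$ is a violation, then either the event in (9) occurs, or $j$ is decided and $b_j\ne\sigma_j$. The expected number of violations is therefore at most $m(\kappa/4+3\omega+2\zeta/\kappa)\le\kappa m/2$. Markov's inequality gives (R2).

For $T\le k^{c_0n/10}$, Lemma 6 bounds the success probability by $O(\sqrt{n\log k}\;k^{-0.35c_0n})$. This is at most $k^{-c_0n/10}$ when $n_0$ is large. Theorem 3 follows for any $c\le\min\{c_0/10,\ \kappa^2/(64K)\}$. ∎

## 7. Proof of Theorem 4

When $\varepsilon$ is close to $1/2$, a player with regret at most $\varepsilon$ need only lean slightly towards its better action. We therefore assign a whole group of players to each signal.

Let $g=\lceil128\beta^{-2}\log(8/\kappa)\rceil$, and suppose that $gm\le n\le2gm$. Choose disjoint groups $Z_1,\dots,Z_m$ of $g$ players, and give all other players payoff $0$. With $\gamma=\min\{1,4\varepsilon\}$ and $\psi$ as above, define
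$$b_j(a)=\Big[\frac{8}{\beta g}\sum_{i\in Z_j}a_i\Big]_{-1}^1,\qquad u_i(a)=\frac12+\frac\gamma2\,a_i\,\psi\big(\Delta_j(b(a))\big)\quad(i\in Z_j).\tag{10}$$

**Lemma 7.** *Let $C$ be a sufficiently large universal constant, and suppose that $\beta^2n\ge C\log n$. The games (10) are $C\varepsilon/(\beta n)$-large. They realize the scores, with the $(\varepsilon,\kappa\beta/48)$-equilibria as targets.*

**Proof.** Property (R1) is immediate. A change by one player moves one signal by at most $16/(\beta g)$. It thus moves every score by at most $\zeta=32K/(\beta n)$, and another player's payoff by at most
$$\frac{2\gamma\zeta}{\kappa}\le\frac{256K\varepsilon}{\kappa\beta n}.$$
This proves largeness.

Fix a target $x$, and define $\bar\Delta_j$, decided signals and $\sigma_j$ as in Section 6.6. McDiarmid's inequality now gives (9) with $\omega=2\exp(-\kappa^2\beta^2n/(2^{15}K^2))$. The hypothesis with $C$ large implies that $n$ is large, $\beta\ge n^{-1/2}$ and $\omega\le n^{-2}$. We may therefore assume that
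$$\zeta\le\kappa/8,\qquad\omega\le\beta/24,\qquad m\omega\le1/4 .$$

*Players in decided groups lean the right way.* Let $j$ be decided and $i\in Z_j$. Outside the event in (9), we have $\psi(\Delta_j)=\sigma_j$ for both values of $a_i$. Hence $\sigma_jG_i(x)\ge\gamma(1-2\omega)$. Also, $2\varepsilon/\gamma=\max\{1-\beta,\frac12\}\le1-\beta/2$. If $\mathrm{reg}_i(x)\le\varepsilon$, then (1) yields
$$\sigma_jx_i\ge1-\frac{2\varepsilon}{\gamma(1-2\omega)}\ge1-\frac{1-\beta/2}{1-\beta/12}\ge\frac{5\beta}{12}.$$

*Most decided groups send the right signal.* Call a group *sound* if at most $\beta g/12$ of its players have regret above $\varepsilon$. The number of unsound groups is at most
$$\frac{\kappa\beta n/48}{\beta g/12}\le\frac{\kappa m}2 .$$
In a sound decided group, the average of $\sigma_jx_i$ is at least $5\beta/12-2\beta/12=\beta/4$. We have $b_j(a)=\sigma_j$ whenever the average of $\sigma_ja_i$ is at least $\beta/8$. Hoeffding's inequality therefore gives
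$$\Pr[b_j(a)\ne\sigma_j]\le e^{-g\beta^2/128}\le\kappa/8 .$$
By Markov's inequality, with probability at least $3/4$ this failure occurs in at most $\kappa m/2$ sound decided groups.

Also with probability at least $3/4$, every score is within $\kappa/8$ of its mean. In that case each violation is a decided $j$ with $b_j\ne\sigma_j$. When both events occur, there are at most $\kappa m$ violations. This proves (R2). ∎

To finish, take $d=\lfloor n/(12Dg)\rfloor$ and $N$ as in (7). For $C$ large, we have $gm\le n\le2gm$ and $N\ge e^{c_1\beta^2n}$, where $c_1>0$ is universal. If $T\le e^{c_1\beta^2n/10}$, Lemmas 6 and 7 bound the success probability by $O(\sqrt n\,e^{-0.35c_1\beta^2n})$. Since $\beta^2n\ge C\log n$, this is at most $e^{-c_1\beta^2n/10}$. Theorem 4 follows for any $c\le\min\{c_1/10,\ \kappa/48\}$. ∎

## 8. Proof of Theorem 5

We reduce from End-of-Line, the defining problem of PPAD [P94]. Its input describes a link set $E$ on $V=\{0,\dots,2^\rho-1\}$ through circuits for successors and predecessors. Node $0$ has one outgoing link and no incoming link. The task is to find another node whose in-degree and out-degree differ. These nodes correspond exactly to the defects of $E$. We give all five teams the set $E$.

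The only obstacle to computing the scores is that $y^\alpha$ has exponentially many coordinates. However, $P(y^\alpha)$ depends only on those exceeding $\kappa$. We find them using the algorithm of Guruswami and Sudan [GS99].

**Fact 2.** *Given $M$ distinct points of $\mathbb F^2$, where $\mathbb F$ is a finite field, all polynomials of degree at most $\rho$ that pass through more than $\sqrt{\rho M}$ of them can be listed in time polynomial in $M$, $\rho$ and $|\mathbb F|$.*

Take a field of characteristic two with $|\mathbb F|>16\rho/\kappa^4$ and $|\mathbb F|=O(\rho)$. For $v\in\{0,\dots,L\}$, let $F_v$ be the polynomial whose coefficients are the $\rho+1$ binary digits of $v$. Viewing $\mathbb F$ as a binary vector space, use the concatenated Reed–Solomon and Hadamard code
$$w_v(\mu_1,\mu_2)=(-1)^{\langle F_v(\mu_1),\,\mu_2\rangle},\qquad(\mu_1,\mu_2)\in\mathbb F^2,\quad d=|\mathbb F|^2 .$$
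Distinct polynomials agree at no more than $\rho$ points, so (6) holds.

Fix a register. For each $\mu_1$, let $\widehat B_{\mu_1}$ be the normalized Walsh–Fourier transform of $\mu_2\mapsto D^{-1}\sum_lb^\alpha_{(\mu_1,\mu_2),l}$. Then $y^\alpha_v$ is the average of $\widehat B_{\mu_1}(F_v(\mu_1))$ over $\mu_1$.

By Parseval's identity, at most $4|\mathbb F|/\kappa^2$ pairs $(\mu_1,\phi)$ satisfy $\widehat B_{\mu_1}(\phi)\ge\kappa/2$. If $y_v^\alpha>\kappa$, then $F_v$ passes through at least $\kappa|\mathbb F|/2$ of these pairs. By the choice of $\mathbb F$, this exceeds $\sqrt{4\rho|\mathbb F|/\kappa^2}$. Fact 2 therefore lets us compute $z^\alpha$ exactly in polynomial time.

The flows at a cell are obtained from one successor and one predecessor. The formulas of Appendix A then give $U_E(p)$ to any inverse-polynomial precision.

Choose $\varepsilon'\in(\varepsilon,1/2)$ with $\varepsilon'/(1-2\varepsilon')=2\varepsilon/\beta$. Build the game (10) for $\varepsilon'$, with $n=gm=O(\rho^2)$ players, and round its payoffs to within $n^{-2}$ inside $[0,1]$. After padding the input, $n$ is large enough that Lemma 7 applies and that:

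- the rounded game is $3C\varepsilon/(\beta n)$-large;
- each of its pure $\varepsilon$-equilibria $a$ is an $\varepsilon'$-equilibrium of the unrounded game.

Since $a$ is deterministic, (R2) says that $b(a)$ is stable. By Lemma 4, $\mathrm{cell}(b(a))$ gives a solution of End-of-Line. ∎

## 9. An Upper Bound on the Number of Rounds

The condition on $\lambda n$ in Theorem 4 is tight up to a constant factor. The rule below is a simple version of the approach in [GMW19], which gives better constants.

**Lemma 8.** *Let $k=2$, $0<\varepsilon<1/2$, $\beta=1-2\varepsilon$ and $\lambda n\le\varepsilon/(2\beta)$. For $0<\delta<1$, uncoupled dynamics find an $\varepsilon$-equilibrium with probability at least $1-\delta$ in $O(\varepsilon^{-2}\log(2n/\delta))$ rounds. Each player uses only its own actions and realized payoffs.*

**Proof.** One opponent changes $u_i(+1,\cdot)-u_i(-1,\cdot)$ by at most $2\lambda$. Actions with means $x_j$ and $x_j'$ can be coupled to differ with probability $|x_j-x_j'|/2$. Hence
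$$|G_i(x)-G_i(x')|\le\lambda n\|x-x'\|_\infty .\tag{11}$$

The players first play uniformly for $\lceil32\varepsilon^{-2}\log(2n/\delta)\rceil$ rounds. Player $i$ averages $2a_iu_i(a)$, which has mean $G_i(0)$. By Hoeffding's inequality, all estimates are within $\varepsilon/2$ with probability at least $1-\delta$. Player $i$ then plays $x_i=\beta\sigma_i$, where $\sigma_i\in\{\pm1\}$ is the sign of its estimate.

If $\sigma_iG_i(x)\ge0$, then (1) bounds the regret by $(1-\beta)/2=\varepsilon$. Otherwise, (11) gives $0>\sigma_iG_i(x)\ge-\varepsilon/2-\lambda n\beta\ge-\varepsilon$, and the regret is at most $|G_i(x)|\le\varepsilon$. ∎

## 10. Comparison with Entropy-Regularized Learning

Entropy regularization at temperature $\tau>0$ replaces best responses by the logit response $\Phi_i(x)=\tanh(G_i(x)/(2\tau))$ [MP95]. By (11), $\Phi$ is a contraction in the maximum norm when $\lambda n<2\tau$. High-temperature conditions of this kind underlie convergence guarantees in mean-field learning [CK21]. In general large games, no algorithm can relax this condition by more than a constant factor.

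**Corollary 1.** *Fix $\tau>0$, and let $k=2$ and $\lambda n\ge2C\tau$. Every learner that finds, with constant probability in every $\lambda$-large game, a profile satisfying*
$$\|x-\Phi(x)\|_\infty\le\frac{2\tau}{(2\tau+1)(4\tau+1)}$$
*has cost $e^{\Omega(n/(1+\tau)^2)}$ as $n\to\infty$.*

**Proof.** Write $G=G_i(x)\in[-1,1]$. The response $\Phi_i(x)$ has regret
$$\frac{|G|}{1+e^{|G|/\tau}}\le\frac{|G|}{2+|G|/\tau}\le\frac{\tau}{2\tau+1}.$$
By (1), playing $x_i$ instead adds at most $\frac12\|x-\Phi(x)\|_\infty$. Thus $x$ is an $\varepsilon$-equilibrium for $\varepsilon=2\tau/(4\tau+1)$. Here $\beta=1/(4\tau+1)$ and $\varepsilon/\beta=2\tau$, so Theorem 4 applies. ∎

## 11. Conclusions

Vanishing individual influence does not remove the exponential cost of learning Nash equilibria. Already at $\lambda=1/n$ and constant accuracy, the query complexity is $k^{\Theta(n)}$, and every uncoupled rule needs $k^{\Omega(n)}$ rounds. For two actions, the change from logarithmic to exponential cost occurs when $\lambda n$ is of order $\varepsilon/(1-2\varepsilon)$. Our constants are far from optimal, and we do not determine the exact smallest accuracy that can be learned efficiently at $\lambda=1/n$.

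## Appendix A. Proof of Lemma 1

Identify $\mathbb R^2$ with $\mathbb C$. Parametrize the side of $Q_o$ facing $o'$ by $t\in[0,1]$, counterclockwise around $o$. On that side, set
$$U_E(p)=-\frac p{|p|}\exp\big(2\pi\mathrm i\,t\,f(o',o)\big).$$
Seen from $o'$, the parameter becomes $1-t$ and the flow changes sign, which gives the same value. At corners, the exponential equals $1$. So $U_E$ is well defined and continuous on the union of the cell boundaries. No route crosses $\partial\Omega$, which gives (3).

The winding number of $U_E$ around $\partial Q_o$ is $\mathbb 1\{o=0\}+\sum_{o'}f(o',o)$. Each route contributes net inflow $+1$ at its end, $-1$ at its start and $0$ elsewhere. Thus the winding number is nonzero exactly at the defects.

Write a point of $Q_o$ as $p=o+\varrho(\bar p-o)$, with $\varrho=2\|p-o\|_\infty$ and $\bar p\in\partial Q_o$.

- If $Q_o$ is a defect, put $U_E(p)=\varrho\,U_E(\bar p)$.
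- Otherwise $U_E=e^{\mathrm i\varphi}$ on $\partial Q_o$ for a unique continuous $\varphi$ whose value at the lower left corner lies in $[0,2\pi)$. Put $U_E(p)=e^{\mathrm i\varrho\varphi(\bar p)}$.

This gives (2), (4) and $|U_E|\le1$.

On cell boundaries $|p|\ge1/2$, so the argument of $U_E$ changes at rate at most $2+2\pi<9$ per unit length. Arc distance on the boundary of a square is at most twice Euclidean distance. Hence, in either case, the boundary function $\Psi\in\{U_E,\varphi\}$ is $18$-Lipschitz and bounded by $2\pi+18<25$.

For two points $p,p'$ of the cell, we have $|\varrho-\varrho'|\le2|p-p'|$ and
$$\varrho'|\bar p-\bar p'|\le|\varrho'-\varrho|\,|\bar p-o|+|p-p'|\le3|p-p'| .$$
It follows that $|\varrho\Psi(\bar p)-\varrho'\Psi(\bar p')|\le(50+54)|p-p'|$. So $U_E$ is $125$-Lipschitz on each cell. Splitting a segment at the cell boundaries extends this bound to $\Omega$. ∎

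## Appendix B. Proof of Lemma 3

Let $\Psi(r,s)$ take values in the unit ball of a normed space. Suppose that it is $M$-Lipschitz in each variable, with $M\ge2$, and does not depend on $s$ when $r\le1/8$. Then
$$\|\Psi(r,s)-\Psi(r',s')\|\le17M\,\|re(s)-r'e(s')\|_1 .\tag{12}$$
To see this, first change $s$ to $s'$. This has no effect if $r\le1/8$. Otherwise it changes $\Psi$ by at most $M\min\{1,|s-s'|\}$, which by (3) is at most $16M\|re(s)-r'e(s')\|_1$. Changing $r$ to $r'$ then adds at most $M|r-r'|$, and (3) gives (12).

The map $Re(S)$ in (4) is continuous across $r=1/4$. Indeed, at that radius both branches give $S=0$ if $s\le2$, and $R=0$ if $s\ge2$. By (2), on each branch the map is $32$-Lipschitz in $r$, $3$-Lipschitz in $s$ and $2$-Lipschitz in $q$, in the $\ell_1$ norm. It equals $e(0)$ for $r\le1/8$. By (12), $\Gamma$ is Lipschitz in $(z,q)$ with a universal constant. Since $|w_v(\mu)|=1$, the register scores are too.

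A voting score is bounded by $1$ and is $125$-Lipschitz in each of $r_1,s_1,r_2,s_2$. It vanishes if either radius is at most $1/8$. Applying (12) to one register at a time shows that it is Lipschitz in $(z^1,z^2)$ with a universal constant.

Finally, replacing $b$ by $b'$ changes each $y_v^\alpha$ and each $q_\alpha$ by at most $\|b-b'\|_1/\ell=12\|b-b'\|_1/m$. The first bound in (5) completes the proof. ∎
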